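\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem,booktabs}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\gph}{gph}

\title{The Shape of Non-Isolated Minima: A Morse--Bott Theorem\\ for Semismooth Problems under the Polyak--\L{}ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

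\begin{document}
\maketitle

\begin{abstract}
The semismooth Newton method \textsf{LeAP-SSN} is analysed under a Polyak--\L{}ojasiewicz (PL) condition and semismoothness of the derivative, a pair of hypotheses that admits non-isolated minimisers. We ask what the set of minimisers can then look like. For $C^2$ objectives it is known to be a manifold tangent to the kernel of the Hessian, which is the Morse--Bott property. If the derivative is only Lipschitz, it can be a fractal. We prove that semismoothness restores the Morse--Bott property outside a small set. In any Hilbert space the property holds at a residual set of minimisers, so the solution set is a Lipschitz submanifold near every point of an open dense subset. In finite dimensions, and more generally under a G\aa{}rding-type inequality, the solution set has integer Hausdorff dimension $k$, and the property fails only on a countably $(k-1)$-rectifiable set. This bound is attained. In contrast with the $C^2$ theory, it becomes false if PL is replaced by quadratic growth. The results cover composite problems and use neither convexity nor definability. They also show that the nonnegative cone of $L^2$ cannot be described by any equation that has both a locally bounded Newton derivative and an error bound.
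\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space. We study the solution set $S$ of
\begin{equation}\label{eq:P}
\min_{x\in\HH}\ \{F(x)\coloneqq f(x)+\psi(x)\},\tag{P}
\end{equation}
where $f$ has a Lipschitz gradient and $\psi$ is proper, convex and lower semicontinuous. For this problem Alphonse, Dvurechensky, Papadopoulos and Sirotenko \cite{leap} introduced \textsf{LeAP-SSN}, a regularised semismooth Newton method. Under a Polyak--\L{}ojasiewicz (PL) condition its iterates converge to some $x^*\in S$. The convergence is superlinear if $\nabla f$ is semismooth at $x^*$ and some further local conditions hold. A distinctive feature of their theory is that $x^*$ need not be isolated.

The limit depends on the starting point, so in practice semismoothness is required at every point of $S$, with respect to the one Newton derivative that the algorithm uses. This suggests a question.
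\begin{quote}
\emph{Which non-isolated minima are compatible with both the PL condition and semismoothness?}
\end{quote}
For $\psi\equiv0$ and $f\in C^2(\R^n)$, Rebjock and Boumal \cite{rb} showed that PL forces the \emph{Morse--Bott property}: $S$ is a $C^1$ manifold with tangent spaces $\ker\nabla^2f(x)$. Semismoothness allows more. The function $\max(0,x_1)^2$ is minimised on a half-space, and $x_1^2x_2^2/(x_1^2+x_2^2)$ is minimised on a cross \cite[Remark 2.19]{rb}. A Lipschitz gradient allows even a snowflake curve (Example~\ref{ex:snow}). Semismoothness is a pointwise condition with no uniform modulus, so it is not clear in advance which of these pictures is typical. We show that the half-space and the cross are representative: the singularities of $S$ have codimension at least one in $S$.

\subsection{Contributions}

For this overview let $\psi\equiv0$, and let $H$ be the Newton derivative of $\nabla f$. The role of $\ker\nabla^2f(x)$ is played by
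\[
K(x)=\{w\in\HH: H(y)w\to0\text{ as }y\to x,\ y\ne x\}.
\]
Roughly speaking, $x\in S$ is a \emph{Morse--Bott point} if $S$ is a Lipschitz submanifold near $x$ with strict tangent space $K(x)$; see Definition~\ref{def:MB}. Under PL and semismoothness we prove the following.
\begin{enumerate}[label=(\arabic*)]
\item In any Hilbert space the Morse--Bott points are residual in $S$. If the semismoothness has order $\gamma$, an open dense part of $S$ is a $C^{1,\gamma}$ submanifold (Theorem~\ref{thm:generic}). This result holds for every semismooth equation with an error bound.
\item If $\HH$ is finite-dimensional, or if a G\aa{}rding-type inequality holds, then $x$ is a Morse--Bott point \emph{if and only if} $\dim K(x)$ equals the local Hausdorff dimension of $S$ at $x$. The dimension $k$ of $S$ is an integer, and the remaining points form a countably $(k-1)$-rectifiable set (Theorem~\ref{thm:singular}).
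\item A convex solution set has nonempty interior in its closed affine hull. This excludes the usual pointwise constraint sets of function space problems, whichever bounded Newton derivative is chosen (Corollary~\ref{cor:convex}).
\item In the converse direction, we determine exactly which graphs of $\frac12$-Lipschitz maps in $\R^n$ occur as solution sets (Corollary~\ref{cor:iff}). The construction shows that the Lipschitz regularity in (1) and the dimension $k-1$ in (2) are optimal, and that (2) fails under quadratic growth (QG).
\end{enumerate}
Table~\ref{tab} compares the different settings.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Regularity of $\nabla f$}&\textbf{Growth}&\textbf{Solution set in $\R^n$, of dimension $k$}\\
\midrule
$C^1$&PL or QG&$C^1$ manifold \cite{rb}\\
semismooth of order $\gamma$&PL&$C^{1,\gamma}$ manifold on an open dense subset\\
semismooth&PL&Lipschitz manifold off a countably $(k-1)$-rectifiable set\\
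semismooth&QG&non-manifold points can have positive $k$-dimensional measure\\
Lipschitz&PL&can be a fractal\\
\bottomrule
\end{tabular}
\caption{Geometry of the solution set when $\psi\equiv0$.}\label{tab}
\end{table}

\subsection{Related literature}

\paragraph{Related work on minimisers of PL functions.}
The closest result is the theorem of Rebjock and Boumal \cite{rb} that PL, QG, the error bound and the Morse--Bott property are locally equivalent for $C^2$ functions. Earlier, Feehan \cite{feehan} treated analytic functions on Banach spaces, and Behling and Iusem \cite{bi} obtained a manifold structure for smooth equations with an error bound. Boumal, Criscitiello and Rebjock \cite{bcr} recently described the global structure of smooth PL functions. All of this work needs a continuous Hessian or Jacobian. With no differentiability, every closed set is the solution set of a PL function \cite{garrigos}. Between these extremes, topological restrictions are known \cite{cgg}, but these do not control Hausdorff dimension or tangent spaces.

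\paragraph{Related work on the structure of semismooth maps.}
At a single point, every Lipschitz map is Newton differentiable with respect to a suitable derivative \cite{cnq}. Any geometric information must therefore come from using one derivative at many points. Gfrerer and Outrata \cite{go2} showed that a map which is semismooth on an open subset of $\R^n$ is strictly differentiable almost everywhere. They deduced a corresponding result for graphs that are assumed to be Lipschitz manifolds. This gives no information on $S$, which may lie entirely within the exceptional null set. Benko and Mehlitz \cite{bm} proved that solution sets inherit the semismooth$^*$ property of \cite{go1} under an error bound. Example~\ref{ex:QG} shows that this property alone does not bound the dimension of the singular set. Semialgebraic data are semismooth \cite{bdl} and have stratifiable solution sets, but no such structure is assumed here.

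\paragraph{Related work on convergence to non-isolated solutions.}
Both \cite{leap} and its successor \cite{glad} obtain superlinear convergence through Dennis--Mor\'e-type conditions, without examining the geometry of $S$. Charisopoulos and Davis \cite{cd} assume instead that semismoothness is uniform along the solution set. We show that the little-$o$ form of this uniformity is automatic at a residual set of solutions, and that it forces $S$ to be a manifold wherever it holds.

\paragraph{Borrowed techniques.}
Uniformisation by Baire's theorem is classical. Sorting singular points by the dimension of an associated subspace follows \cite{aac,white}. Lemma~\ref{lem:criterion} combines an ordering argument in the style of \cite{bb} with the Lyusternik--Graves iteration; a related finite-dimensional criterion appears in \cite{gfrerer}. The examples use Lieberman's regularised distance \cite{lieberman}.

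\paragraph{Summary.}
We know of no earlier result that derives rectifiability, or a bound on the singular set, from PL and semismoothness. The two main new steps are a comparison of Newton derivatives across all scales that needs no compactness (Lemma~\ref{lem:scales}), and the use of PL to exclude tangential branching of $S$ (Proposition~\ref{prop:nobranch}).

\subsection{Organisation of the paper}
Section~\ref{sec:prelim} contains the assumptions and basic tools. The generic Morse--Bott property is proved in Section~\ref{sec:generic}, and the bound on the singular set in Section~\ref{sec:singular}. Section~\ref{sec:sharp} gives the converse and the examples.

\section{Technical preliminaries}\label{sec:prelim}

We identify $\HH$ with its dual. The closed ball of radius $r$ about $x$ is $B_r(x)$, and $B_r\coloneqq B_r(0)$. We write $d(x)\coloneqq\dist(x,S)$. A \emph{chord} of $S$ is a difference of two of its points. Limits $y\to x$ are taken over $y\neq x$.

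Let $T$ be a closed subspace, with orthogonal projection $P_T$. A \emph{Lipschitz graph over $T$} is a set $\{t+h(t):t\in A\}$, where $A\subset T$ and $h\colon A\to T^\perp$ is Lipschitz. We call $S$ a \emph{Lipschitz submanifold near $x$} if $S-x$ agrees near $0$ with such a graph, where $A$ is a neighbourhood of $0$ in $T$. Submanifolds of class $C^{1,\gamma}$ are defined in the same way. A set is \emph{countably $k$-rectifiable} if it is a countable union of Lipschitz graphs over subspaces of dimension at most $k$; for $k=-1$ it is empty. We write $\dim$ for Hausdorff dimension and set $\dim_xS\coloneqq\lim_{r\downarrow0}\dim(S\cap B_r(x))$.

A map $G$ from $\HH$ to a normed space $Y$ is \emph{Newton differentiable} at $x$ with respect to $J\colon\HH\to\mathcal L(\HH,Y)$ if
\begin{equation}\label{eq:newton}
\norm{G(y)-G(x)-J(y)(y-x)}=o(\norm{y-x})\qquad\text{as }y\to x.
\end{equation}
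As in \cite{leap}, we use \emph{semismooth} as a synonym and do not require directional differentiability. The semismoothness has \emph{order} $\gamma\in(0,1]$ if the remainder is $O(\norm{y-x}^{1+\gamma})$.

\subsection{Main assumptions}

\begin{ass}\label{ass:basic}
The gradient of $f\colon\HH\to\R$ is Lipschitz with constant $L>0$. The function $\psi$ is proper, convex and lower semicontinuous. The minimal value $F^*$ of $F$ is attained, and $S\coloneqq\{x:F(x)=F^*\}$.
\end{ass}

Thus $S$ is nonempty and closed, and $\partial F=\nabla f+\partial\psi$. We need the PL condition only near $S$.

\begin{ass}\label{ass:PL}
Each point of $S$ has a neighbourhood on which, for some $\mu>0$,
\[
\dist(0,\partial F(x))^2\ge2\mu\,(F(x)-F^*).
\]
\end{ass}

With $\tau\coloneqq1/L$, define the proximal gradient map and its residual by
\begin{equation}\label{eq:G}
\Phi(x)\coloneqq\prox_{\tau\psi}(x-\tau\nabla f(x)),\qquad G(x)\coloneqq(x-\Phi(x))/\tau.
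\end{equation}

\begin{ass}\label{ass:ss}
There is a locally bounded $J\colon\HH\to\mathcal L(\HH,\HH)$ with respect to which $G$ is Newton differentiable at every point of $S$.
\end{ass}

If $\psi\equiv0$, then $G=\nabla f$, and we may take $J=H$. Assumption~\ref{ass:ss} is then the semismoothness hypothesis of \cite{leap}, imposed at each minimiser; the global hypotheses of that paper make $H$ bounded. For general $\psi$, suppose that $\nabla f$ and $\prox_{\tau\psi}$ have bounded Newton derivatives $H$ and $D$. The chain rule \cite{ulbrich} then gives Assumption~\ref{ass:ss} with
\[
\tau J(y)=I-D(y-\tau\nabla f(y))\,(I-\tau H(y)).
\]

Our last assumption is used only in Section~\ref{sec:singular}.

\begin{ass}\label{ass:garding}
The space $\HH$ is separable, and there are $c>0$ and a compact operator $\mathcal C$ on $\HH$ such that
\[
c\norm w\le\norm{J(y)w}+\norm{\mathcal Cw}\qquad\forall y,w\in\HH.
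\]
\end{ass}

In finite dimensions this always holds, with $c=1$ and $\mathcal C=I$. For $\psi\equiv0$ the inequality follows from a G\aa{}rding inequality $\langle H(y)w,w\rangle\ge c\norm w^2-\norm{\mathcal C_0w}^2$ with $\mathcal C_0$ compact.

\subsection{Consequences of the PL condition}

The first lemma is the standard analysis of the proximal gradient method, cf.\ \cite{abs,kns}. We prove it in the local form that we need.

\begin{lem}\label{lem:EB}
Let Assumptions~\ref{ass:basic} and~\ref{ass:PL} hold, and let $\bar x\in S$. The map $\Phi$ is $2$-Lipschitz and fixes every point of $S$. There are $\kappa>0$ and $m\in\mathbb N$ such that, for all $x$ near $\bar x$,
\[
d(x)\le\kappa\norm{G(x)}\qquad\text{and}\qquad d(\Phi^m(x))\le d(x)/16.
\]
\end{lem}

\begin{proof}
The Lipschitz bound holds because proximal maps are nonexpansive. The point $\Phi(x)$ minimises the $L$-strongly convex model
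\[
z\mapsto f(x)+\langle\nabla f(x),z-x\rangle+\tfrac L2\norm{z-x}^2+\psi(z),
\]
which lies between $F(z)$ and $F(z)+L\norm{z-x}^2$. Its optimality condition is $G(x)-\nabla f(x)\in\partial\psi(\Phi(x))$. Hence
\begin{equation}\label{eq:pg}
\begin{gathered}
F(\Phi(x))\le F(x)-\tfrac\tau2\norm{G(x)}^2,\qquad F(\Phi(x))-F^*\le L\,d(x)^2,\\
\dist(0,\partial F(\Phi(x)))\le2\norm{G(x)}.
\end{gathered}
\end{equation}
The first inequality shows that $G$ vanishes on $S$.

Put $x_j=\Phi^j(x)$, $F_j=F(x_j)-F^*$ and $q=(1+\mu\tau/4)^{-1/2}$. While the iterates stay in the neighbourhood from Assumption~\ref{ass:PL}, we have $F_{j+1}\le\frac2\mu\norm{G(x_j)}^2$. Together with \eqref{eq:pg}, this gives for $j\ge1$
\[
F_{j+1}\le q^2F_j,\qquad\norm{x_{j+1}-x_j}\le\sqrt{2\tau F_j}\le q^{j-1}\sqrt{2\tau F_1}.
\]
Moreover $\norm{x_1-\bar x}\le2\norm{x-\bar x}$ and $\sqrt{2\tau F_1}\le\sqrt2\,d(x)$. By induction, $\norm{x_j-\bar x}\le(2+\frac{\sqrt2}{1-q})\norm{x-\bar x}$, so the iterates do stay in that neighbourhood when $x$ is close to $\bar x$. They converge, and their limit lies in $S$ by lower semicontinuity. Therefore
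\[
d(x_m)\le\frac{q^{m-1}}{1-q}\sqrt{2\tau F_1}\qquad(m\ge1).
\]
The second claim follows by taking $m$ large. The first follows from the case $m=1$, since $F_1\le\frac2\mu\norm{G(x)}^2$ and $d(x)\le\tau\norm{G(x)}+d(x_1)$.
\end{proof}

It follows that nearby minimisers can be joined by a bounded number of shorter chords.

\begin{lem}[Short chains]\label{lem:chain}
In the setting of Lemma~\ref{lem:EB} there is an integer $N\ge8$ with the following property. For all $a,b\in S$ near $\bar x$ there are $z_0,\dots,z_N\in S$ with $z_0=a$, $z_N=b$ and $\norm{z_{i+1}-z_i}\le\norm{a-b}/4$ for all $i$.
\end{lem}

\begin{proof}
Let $N=2^{m+3}$, $\ell=\norm{a-b}$ and $y_i=a+\frac iN(b-a)$. Then $d(y_i)\le\ell/2$, so $d(\Phi^m(y_i))\le\ell/32$. Choose $z_i\in S$ within $\ell/16$ of $\Phi^m(y_i)$, with $z_0=a$ and $z_N=b$. Then $\norm{z_{i+1}-z_i}\le2^m\ell/N+\ell/8=\ell/4$.
\end{proof}

\subsection{The asymptotic kernel and Morse--Bott points}

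From here to the end of Section~\ref{sec:generic} we use only the following structure. By Lemma~\ref{lem:EB}, it is provided by \eqref{eq:G} under Assumptions~\ref{ass:basic}--\ref{ass:ss}.

\begin{defn}
Let $S\subset\HH$ be nonempty and closed. A \emph{semismooth residual} for $S$ is a pair $G\colon\HH\to Y$, $J\colon\HH\to\mathcal L(\HH,Y)$ such that, for every $x\in S$,
\begin{enumerate}[label=(\roman*)]
\item $G(x)=0$ and \eqref{eq:newton} holds;
\item on some neighbourhood of $x$, the map $J$ is bounded and the error bound $d\le\kappa\norm G$ holds for some $\kappa>0$.
\end{enumerate}
\end{defn}

Fix such a pair. For $x\in S$ define
\[
p_x(w)\coloneqq\limsup_{y\to x}\norm{J(y)w},\qquad K(x)\coloneqq\{w\in\HH:p_x(w)=0\}.
\]
Since $p_x$ is a continuous seminorm, the \emph{asymptotic kernel} $K(x)$ is a closed subspace. If $J$ is continuous at $x$, then $K(x)=\ker J(x)$.

\begin{defn}\label{def:MB}
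A point $x\in S$ is a \emph{Morse--Bott point} if, with $T=K(x)$,
\begin{enumerate}[label=(\alph*)]
\item $\norm{J(y)P_T}\to0$ in operator norm as $y\to x$;
\item $S$ is a Lipschitz submanifold near $x$, given over $T$ by a map $h$ with $\norm{h(t)-h(t')}=o(\norm{t-t'})$ as $t,t'\to0$.
\end{enumerate}
The other points of $S$ form the \emph{singular set} $\Sigma$.
\end{defn}

To \emph{normalise at} $\bar x\in S$ means to translate $\bar x$ to $0$ and multiply $G$ and $J$ by $\kappa$. This affects neither the kernels nor the Morse--Bott property. Afterwards, for some $M\ge1$,
\begin{equation}\label{eq:normal}
d(y)\le\norm{G(y)}\quad\text{and}\quad\norm{J(y)}\le M\qquad\text{for all $y$ near }0.
\end{equation}

For $\eps,\delta>0$ let
\[
E(\eps,\delta)\coloneqq\{x\in S:\norm{G(y)-J(y)(y-x)}\le\eps\norm{y-x}\text{ whenever }\norm{y-x}<\delta\}.
\]
For each $\eps$, the sets $E(\eps,1/i)$ with $i\in\mathbb N$ cover $S$. They are closed, because $J$ is evaluated at $y$ and so the inequality is continuous in $x$. Two minimisers are linked by the identity
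\begin{equation}\label{eq:chord}
J(y)(x'-x)=\big[G(y)-J(y)(y-x')\big]-\big[G(y)-J(y)(y-x)\big].
\end{equation}

\begin{lem}\label{lem:basic}
Let $x\in S$ and $w\in\HH$, and let $\kappa$ be an error bound constant near $x$.
\begin{enumerate}[label=(\roman*)]
\item If $x\in E(\eps,\delta)$, $x'\in S$ and $\norm{x'-x}<\delta$, then $p_{x'}(x'-x)\le\eps\norm{x'-x}$.
\item We have $d(x+tw)\le\kappa|t|\,p_x(w)+o(|t|)$ as $t\to0$.
\item If $x$ is a Morse--Bott point, then $\dist(w,K(x))\le\kappa\,p_x(w)$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), let $y\to x'$ in \eqref{eq:chord}. Part (ii) follows from the error bound and \eqref{eq:newton}. For (iii), Definition~\ref{def:MB}(b) gives $d(x+tw)\ge|t|\dist(w,K(x))-o(|t|)$, and we apply (ii).
\end{proof}

Part (iii) replaces the nondegeneracy of the Hessian on the normal space. The next lemma reduces the Morse--Bott property to an estimate on chords.

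\begin{lem}\label{lem:criterion}
Let $\bar x\in S$ and $T=K(\bar x)$, and suppose that $\norm{J(y)P_T}\to0$ as $y\to\bar x$.
\begin{enumerate}[label=(\roman*)]
\item For every $\eps\in(0,1)$ there is $r>0$ such that, for all $x\in S\cap B_r(\bar x)$ and $w\in T\cap B_r$, some $z\in S$ satisfies $\norm{z-x-w}\le\eps\norm w$.
\item If also $\dist(x'-x,T)=o(\norm{x'-x})$ as $x,x'\in S$ tend to $\bar x$, then $\bar x$ is a Morse--Bott point.
\end{enumerate}
\end{lem}

\begin{proof}
Normalise at $\bar x$.

(i) Choose $r$ such that \eqref{eq:normal} and $\norm{J(y)P_T}\le\eps/2$ hold on $B_{4r}\setminus\{0\}$. We may assume $w\ne0$. Order $S\times[0,1]$ by
\[
(z,s)\preceq(z',s')\iff s\le s'\text{ and }\norm{z'-z-(s'-s)w}\le\eps(s'-s)\norm w.
\]
On a totally ordered subset, $z$ is a Lipschitz function of $s$. Since $S$ is complete, every such subset has an upper bound. By Zorn's lemma there is a maximal element $(z,s)\succeq(x,0)$, and it satisfies $\norm z\le3r$. Newton differentiability at $z$ gives, for small $t>0$,
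\[
d(z+tw)\le t\norm{J(z+tw)w}+o(t)<\eps t\norm w.
\]
If $s<1$, this contradicts maximality. So $s=1$, and $z$ is the required point.

(ii) Choose $r$ such that (i) holds with $\eps=\frac12$ and radius $3r$, and such that $\dist(x'-x,T)\le\frac12\norm{x'-x}$ for $x,x'\in S\cap B_{3r}$. Then $S\cap B_{3r}$ is a Lipschitz graph over $T$, and its graph map satisfies the estimate in Definition~\ref{def:MB}(b). It remains to show that the domain of this map contains $T\cap B_r$.

Let $t\in T\cap B_r$ and $x_0=0$. Given $x_j$, set $w_j=t-P_Tx_j$ and use (i) to choose $x_{j+1}\in S$ with $\norm{x_{j+1}-x_j-w_j}\le\frac12\norm{w_j}$. Then $\norm{w_{j+1}}\le\frac12\norm{w_j}$ and $\norm{x_{j+1}-x_j}\le\frac32\,2^{-j}r$. The sequence therefore stays in $S\cap B_{3r}$ and converges to a point whose projection is $t$.
\end{proof}

\section{The generic Morse--Bott property in Hilbert spaces}\label{sec:generic}

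Throughout this section $(G,J)$ is a semismooth residual for $S$. We first find points near which semismoothness is uniform, and then show that these are Morse--Bott points.

\subsection{Points of uniform semismoothness}

Call $\bar x\in S$ \emph{uniform} if for every $\eps>0$ there is $r>0$ such that
\begin{equation}\label{eq:uniform}
\norm{G(y)-J(y)(y-x)}\le\eps\norm{y-x}\qquad\forall x\in S\cap B_r(\bar x),\ y\in B_r(\bar x).
\end{equation}

\begin{lem}\label{lem:baire}
The set of uniform points contains a dense $G_\delta$ subset of $S$.
\end{lem}

\begin{proof}
For each $j$, the closed sets $E(1/j,1/i)$ with $i\in\mathbb N$ cover the complete space $S$. By Baire's theorem, the union $O_j$ of their interiors relative to $S$ is open and dense in $S$. Every point of $\bigcap_jO_j$ is uniform.
\end{proof}

Near a uniform point, \eqref{eq:chord} shows that $J(y)$ nearly annihilates a chord if the distance from $y$ to its endpoints is at most comparable to its length. We need the same conclusion for chords that are much shorter. To compare scales, set
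\[
p_{x,r}(w)\coloneqq\sup_{0<\norm{y-x}\le r}\norm{J(y)w}.
\]
These seminorms decrease to $p_x$ as $r\downarrow0$.

\begin{lem}[Comparison across scales]\label{lem:scales}
Let $\bar x=0\in S$ and $0<\eps\le1/(132M)$. Suppose that \eqref{eq:normal} holds on $B_{5R}$ and that \eqref{eq:uniform} holds with radius $5R$. Let $x\in S\cap B_R$ and $w\in\HH$.
\begin{enumerate}[label=(\roman*)]
\item For every $r\in(0,2R]$ there is $w'\in\HH$ with
\[
\norm{w'}\le2\norm w,\qquad\norm{w-w'}\le p_{x,r}(w)+2\eps\norm w,\qquad p_{x,2r}(w')\le6\eps\norm w.
\]
\item We have $p_{x,2R}(w)\le2M\,p_x(w)+26M\eps\norm w$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $w\neq0$, $t=r/\norm w$ and $y=x+tw$. By \eqref{eq:normal} and \eqref{eq:uniform}, $d(y)\le t(p_{x,r}(w)+\eps\norm w)$. Choose $z\in S$ with
\[
\norm{z-y}\le t\big(p_{x,r}(w)+2\eps\norm w\big).
\]
Replacing $z$ by $x$ if necessary, we may also assume $\norm{z-y}\le r$. Then $\norm{z-x}\le2r$, and $w'\coloneqq(z-x)/t$ has the first two properties. For $y'\in B_{2r}(x)\subset B_{5R}$, \eqref{eq:chord} and \eqref{eq:uniform} give
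\[
\norm{J(y')(z-x)}\le\eps\big(\norm{y'-z}+\norm{y'-x}\big)\le6\eps r.
\]
Dividing by $t$ gives the third property.

(ii) Write $\bar p\coloneqq p_{x,2R}$, so that $\bar p\le M\norm\cdot$. We prove by induction over $r=2R,R,R/2,\dots$ that
\begin{equation}\label{eq:ind}
\bar p(w)\le2M\,p_{x,r}(w)+26M\eps\norm w\qquad\forall w\in\HH.
\end{equation}
This is clear for $r=2R$. Assume it for $2r$. Taking $w'$ from (i) at scale $r$, we find
\[
\bar p(w)\le M\norm{w-w'}+\bar p(w')\le M\,p_{x,r}(w)+(2+12+52)M\eps\norm w.
\]
By the bound on $\eps$,
\begin{equation}\label{eq:rough}
\bar p(w)\le M\,p_{x,r}(w)+\tfrac12\norm w\qquad\forall w\in\HH.
\end{equation}
We now remove the loss in the last term. Take $w''$ from (i) at the largest scale $2R$. Then $p_{x,r}(w'')\le\bar p(w'')\le6\eps\norm w$. Applying \eqref{eq:rough} to $w-w''$ gives
\begin{align*}
\bar p(w)&\le\bar p(w'')+M\,p_{x,r}(w-w'')+\tfrac12\norm{w-w''}\\
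&\le6\eps\norm w+M\big(p_{x,r}(w)+6\eps\norm w\big)+\tfrac12\bar p(w)+\eps\norm w.
\end{align*}
Since $7+6M\le13M$, rearranging yields \eqref{eq:ind} for $r$. Finally, let $r\downarrow0$.
\end{proof}

\begin{prop}\label{prop:uniform}
Every uniform point is a Morse--Bott point.
\end{prop}

\begin{proof}
Normalise at the given point and put $T=K(0)$. For every small $\eps>0$, Lemma~\ref{lem:scales} applies with some $R=R(\eps)$. Its part (ii), with $x=0$ and $w\in T$, shows that $\norm{J(y)P_T}\le26M\eps$ for $0<\norm y\le2R$. This proves Definition~\ref{def:MB}(a).

Next we claim that
\begin{equation}\label{eq:distT}
\dist(w,T)\le p_0(w)\qquad\forall w\in\HH.
\end{equation}
Fix $\eta>0$ and set $w_0=w$. Apply Lemma~\ref{lem:scales}(i) repeatedly at $x=0$, each time with $\eps$ and $r$ sufficiently small. This yields vectors $w_j$ with
\[
\norm{w_{j+1}-w_j}\le p_0(w_j)+2^{-j}\eta,\qquad p_0(w_{j+1})\le2^{-j}\eta.
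\]
They converge to an element of $T$ within distance $p_0(w)+4\eta$ of $w$. This proves \eqref{eq:distT}.

Now let $x,x'\in S\cap B_R$. Letting $y\to x$ in \eqref{eq:chord} gives $p_x(x'-x)\le\eps\norm{x'-x}$. Since $B_{2R}(x)$ is a neighbourhood of $0$, we have $p_0\le p_{x,2R}$. By \eqref{eq:distT} and Lemma~\ref{lem:scales}(ii),
\begin{equation}\label{eq:flat}
\dist(x'-x,T)\le p_{x,2R}(x'-x)\le28M\eps\norm{x'-x}.
\end{equation}
As $\eps$ is arbitrary, Lemma~\ref{lem:criterion}(ii) applies.
\end{proof}

\subsection{Structure of the solution set}

\begin{theorem}[Generic Morse--Bott property]\label{thm:generic}
Let $S$ have a semismooth residual $(G,J)$. In particular, $S$ may be the solution set of \eqref{eq:P} under Assumptions~\ref{ass:basic}--\ref{ass:ss}.
\begin{enumerate}[label=(\roman*)]
\item The set of Morse--Bott points contains a dense $G_\delta$ subset of $S$. The points near which $S$ is a Lipschitz submanifold form an open dense subset of $S$.
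\item Suppose that $G$ is semismooth of order $\gamma$ at each point of $S$, with constants that may depend on the point. Then some open dense subset of $S$ consists of Morse--Bott points near which $S$ is a $C^{1,\gamma}$ submanifold.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:baire} and Proposition~\ref{prop:uniform}, since being a Lipschitz submanifold near a point is an open condition.

For (ii), let $E_j$ be the set of $x\in S$ with $\norm{G(y)-J(y)(y-x)}\le j\norm{y-x}^{1+\gamma}$ whenever $\norm{y-x}<1/j$. These closed sets cover $S$, so the union $O$ of their relative interiors is open and dense. All points of $O$ are uniform, and hence are Morse--Bott points.

Normalise at a point of $O$. Near $0$, write $S$ as the graph of a $\frac12$-Lipschitz map $h$ over $T=K(0)$. The hypotheses of Lemma~\ref{lem:scales} hold about every centre $x\in S$ near $0$, for all $R\le R_0$, with $\eps=CR^\gamma$; here $C$ and $R_0$ do not depend on $x$. Thus \eqref{eq:flat} gives
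\begin{equation}\label{eq:holder}
\dist(x'-x,K(x))\le C'\norm{x'-x}^{1+\gamma}\qquad\text{for }x,x'\in S\text{ near }0.
\end{equation}
Let $x=t+h(t)$. Each vector of $K(x)$ is a limit of multiples of chords of the graph of $h$. So $K(x)$ is the graph of a linear map $A_t$ of norm at most $\frac12$, defined on a closed subspace of $T$. This subspace is all of $T$, as we see by taking $x'=t+sv+h(t+sv)$ with $v\in T$ in \eqref{eq:holder} and letting $s\to0$. Now \eqref{eq:holder} yields
\[
\norm{h(t')-h(t)-A_t(t'-t)}\le C''\norm{t'-t}^{1+\gamma}
\]
uniformly for $t,t'$ near $0$. Hence $h$ is of class $C^{1,\gamma}$ near $0$.
\end{proof}

If $\psi\equiv0$, $f\in C^2$ and $J=\nabla^2f$, then every point of $S$ is uniform. In that case Proposition~\ref{prop:uniform} gives $\Sigma=\emptyset$, in agreement with \cite{rb}.

\begin{remark}[On the Dennis--Mor\'e-type condition]
Let $\psi\equiv0$, let $J=H$ be symmetric, and let $x^*$ be a Morse--Bott point. With $Q=I-P_{K(x^*)}$, Definition~\ref{def:MB}(a) gives $\norm{H(y)-QH(y)Q}\to0$ as $y\to x^*$. The condition used in \cite[Section 6]{leap} is
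\[
\norm{(H(x_k^+)-H(x_k))(x_k^+-x^*)}=o(\norm{x_k^+-x_k}),
\]
for trial points $x_k^+\to x^*$ that satisfy $\norm{x_k^+-x^*}=O(\norm{x_k^+-x_k})$. At a Morse--Bott point it therefore restricts only the normal block $QHQ$.
\end{remark}

\subsection{Convex solution sets}

\begin{cor}\label{cor:convex}
A closed convex set with a semismooth residual has nonempty interior in its closed affine hull. In particular, let $\Omega\subset\R^n$ be a bounded domain. Then the cone $\{u\ge0\}$ has no semismooth residual in $L^2(\Omega)$, and none in $H^1_0(\Omega)$ if $n\ge2$.
\end{cor}

\begin{proof}
Let $x$ be a Morse--Bott point. For $x'\in S$ the segment from $x$ to $x'$ lies in $S$, so $x'-x\in K(x)$ by Definition~\ref{def:MB}(b). Thus $S\subset x+K(x)$ and $h=0$. It follows that $S$ contains a neighbourhood of $x$ in $x+K(x)$.

Both cones span the whole space, so it suffices to check that their interiors are empty. Given $u\ge0$, choose $c$ such that $\{u\le c\}$ has positive measure, and take a density point of this set in $\Omega$. In both spaces there are functions $v$ of arbitrarily small norm with $v\ge c+1$ on some ball about that point. For $H^1_0(\Omega)$ this holds because points have zero capacity when $n\ge2$. Then $u-v$ is not in the cone.
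\end{proof}

It is well known that $\max(0,\cdot)$ needs a norm gap to be Newton differentiable with respect to its usual derivative \cite{hik,ulbrich}. The corollary shows that the obstruction belongs to the cone itself: it persists for every equation, target space and locally bounded derivative, as long as an error bound is required. For instance, on $H^1_0(\Omega)$ with $n\ge2$, the Moreau--Yosida penalty $\norm{\min(0,u)}_{L^2}^2$ has a semismooth gradient, and the squared distance to the cone satisfies PL. No objective with this solution set satisfies all of Assumptions~\ref{ass:basic}--\ref{ass:ss}.

\section{The singular set has codimension at least one}\label{sec:singular}

A nowhere dense set can have positive measure, so Theorem~\ref{thm:generic} does not control the size of $\Sigma$. An error bound alone cannot do so, as Example~\ref{ex:QG} will show. The additional information comes from Lemma~\ref{lem:chain}. In this section Assumptions~\ref{ass:basic}--\ref{ass:garding} hold.

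\subsection{Rectifiability and dimension}

\begin{lem}\label{lem:rect}
The numbers $\dim K(x)$, $x\in S$, are bounded. For each $k$, the set $\{x\in S:\dim K(x)\le k\}$ is countably $k$-rectifiable.
\end{lem}

\begin{proof}
Assumption~\ref{ass:garding} gives $c\norm w\le p_x(w)+\norm{\mathcal Cw}$. Hence $\dim K(x)$ is at most the number of singular values of $\mathcal C$ in $[c,\infty)$.

Next, for each $x\in S$ there is $j\in\mathbb N$ such that
\begin{equation}\label{eq:peetre}
\dist(w,K(x))\le j\,p_x(w)\qquad\forall w\in\HH.
\end{equation}
Otherwise there are unit vectors $w_l\perp K(x)$ with $p_x(w_l)\to0$. Along a subsequence $\mathcal Cw_l$ converges, and then $w_l$ is a Cauchy sequence. Its limit is a unit vector in $K(x)\cap K(x)^\perp$, which is impossible.

Since $\HH$ is separable, there is a countable family of subspaces of dimension at most $k$ whose projections are norm dense among all such projections. Take $V$ in this family and $i,j\in\mathbb N$. Let $A$ be the set of $x\in E(\frac1{4j},\frac1i)$ that satisfy \eqref{eq:peetre} and $\norm{P_{K(x)}-P_V}\le\frac14$. These countably many sets cover $\{x\in S:\dim K(x)\le k\}$. If $x,x'\in A$ and $\norm{x'-x}<1/i$, then Lemma~\ref{lem:basic}(i) gives
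\[
\dist(x'-x,V)\le j\,p_{x'}(x'-x)+\tfrac14\norm{x'-x}\le\tfrac12\norm{x'-x}.
\]
So every subset of $A$ of diameter less than $1/i$ is a Lipschitz graph over $V$. Countably many such subsets cover $A$.
\end{proof}

\begin{lem}\label{lem:dim}
Let $x\in S$, let $\kappa$ be an error bound constant near $x$, and let $W$ be a finite-dimensional subspace. If $\kappa\norm{J(y)P_W}\le\frac12$ for all $y\ne x$ near $x$, then $\dim_xS\ge\dim W$.
\end{lem}

\begin{proof}
By Theorem~\ref{thm:generic}, every neighbourhood of $x$ contains a Morse--Bott point $x'$. If $x'$ is close enough to $x$, Lemma~\ref{lem:basic}(iii) gives $\dist(w,K(x'))\le\frac12\norm w$ for all $w\in W$. So $P_{K(x')}$ is injective on $W$. Near $x'$, the set $S$ is therefore a Lipschitz submanifold of dimension at least $\dim W$.
\end{proof}

Since $K(x)$ is finite-dimensional, Definition~\ref{def:MB}(a) holds at every $x\in S$. We may thus take $W=K(x)$ in Lemma~\ref{lem:dim}. Together with Lemma~\ref{lem:rect}, this gives
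\begin{equation}\label{eq:dim}
\dim K(x)\le\dim_xS\qquad\text{and}\qquad\dim(S\cap U)=\max_{x\in S\cap U}\dim K(x)
\end{equation}
for every open set $U$ that meets $S$.

\subsection{Exclusion of tangential branching}

If $\dim K(x)=\dim_xS$, the remaining danger is that $S$ has several sheets near $x$, all tangent to $K(x)$. Two such sheets produce a chord transversal to $K(x)$. We use Lemma~\ref{lem:chain} to reproduce this chord at smaller and smaller scales, until it contradicts semismoothness at the limit point.

\begin{prop}\label{prop:nobranch}
If $\bar x\in S$ and $\dim K(\bar x)=\dim_{\bar x}S$, then $\bar x$ is a Morse--Bott point.
\end{prop}

\begin{proof}
Normalise at $\bar x$. Put $T=K(0)$, $k=\dim T$ and $Q=I-P_T$, and take $N$ from Lemma~\ref{lem:chain}. Fix $\sigma\in(0,1/N]$. By Lemma~\ref{lem:criterion}(ii), it is enough to prove
\begin{equation}\label{eq:goal}
\norm{Q(a-b)}\le\sigma\norm{a-b}\qquad\text{for all }a,b\in S\text{ near }0.
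\end{equation}
Set $\eps=\sigma/30$. Choose $r>0$ so small that:
\begin{itemize}
\item \eqref{eq:normal} and $\norm{J(y)P_T}\le\eps$ hold on $B_{3r}\setminus\{0\}$;
\item $\dim(S\cap B_{3r})=k$, which is possible because the dimensions in \eqref{eq:dim} are integers;
\item Lemma~\ref{lem:chain} applies in $B_{3r}$, and Lemma~\ref{lem:criterion}(i) holds for this $\eps$ with radius $3r$.
\end{itemize}

\emph{Step 1: a pointwise estimate.} We claim that for each $x\in S\cap B_r$ there is $\delta>0$ such that
\begin{equation}\label{eq:pointwise}
\norm{Q(x'-x)}\le6\eps\norm{x'-x}\qquad\text{for }x'\in S\text{ with }\norm{x'-x}<\delta.
\end{equation}
Choose $\delta<r$ with $x\in E(\eps/2,\delta)$, and suppose that $x'$ violates \eqref{eq:pointwise}. The unit vector $v=(x'-x)/\norm{x'-x}$ has $\norm{Qv}>6\eps$, and $p_{x'}(v)\le\eps/2$ by Lemma~\ref{lem:basic}(i). For $y\ne x'$ near $x'$ we obtain
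\[
\norm{J(y)Qv}\le\norm{J(y)v}+\norm{J(y)P_Tv}\le2\eps<\tfrac13\norm{Qv}.
\]
The orthogonal sum $W=T\oplus\R Qv$ therefore satisfies $\norm{J(y)P_W}\le\eps+\frac13\le\frac12$. Lemma~\ref{lem:dim} gives $\dim_{x'}S\ge k+1$, which contradicts the choice of $r$.

\emph{Step 2: making a chord steep.} Call a pair of distinct points $a,b\in S$ \emph{steep} if $\norm{Q(a-b)}\ge\frac12\norm{a-b}$. Let $a,b\in S\cap B_r$ be distinct, with $q\coloneqq\norm{Q(a-b)}\ge\sigma\norm{a-b}$. By Lemma~\ref{lem:criterion}(i) there is $b'\in S$ with
\[
\norm{b'-b-P_T(a-b)}\le\eps\norm{a-b}\le q/3.
\]
Thus $a-b'$ differs from $Q(a-b)$ by at most $q/3$. It follows that $\norm{Q(a-b')}\ge2q/3$ and $\norm{a-b'}\le4q/3$. So the pair $(a,b')$ is steep, and $\norm{a-b'}\le\frac43\norm{a-b}$.

\emph{Step 3: descent through the scales.} Let $s=r/(2N)$, and suppose that \eqref{eq:goal} fails for two points of $S\cap B_s$. We construct steep pairs $(a_j,b_j)$, of lengths $\ell_j=\norm{a_j-b_j}$. Step 2 gives the first pair, with $\norm{a_0}\le s$ and $\ell_0\le3s$.

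Given $(a_j,b_j)$, join its points by the chain from Lemma~\ref{lem:chain}. By the triangle inequality, some link of the chain satisfies
\[
\norm{Q(z_{i+1}-z_i)}\ge\frac{\ell_j}{2N}\ge\frac2N\norm{z_{i+1}-z_i}\ge\sigma\norm{z_{i+1}-z_i}.
\]
Step 2 turns this link into a steep pair $(a_{j+1},b_{j+1})$ with $a_{j+1}=z_i$. We then have
\[
0<\ell_{j+1}\le\ell_j/3,\qquad\norm{a_{j+1}-a_j}\le N\ell_j/4.
\]
All points used in this construction have norm at most $s+(\frac{3N}8+1)\ell_0\le2Ns=r$, so it can be continued indefinitely.

The points $a_j$ and $b_j$ converge to a common limit $x\in S\cap B_r$. Since $N\ge8$,
\[
\norm{a_j-x}\le\tfrac38N\ell_j,\qquad\norm{b_j-x}\le\tfrac12N\ell_j.
\]
For large $j$ we may apply \eqref{eq:pointwise} at $x$, and we get
\[
\tfrac12\ell_j\le\norm{Q(a_j-x)}+\norm{Q(b_j-x)}\le6\eps N\ell_j\le\tfrac15\ell_j.
\]
This contradiction proves \eqref{eq:goal}.
\end{proof}

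\begin{theorem}[Size of the singular set]\label{thm:singular}
Let Assumptions~\ref{ass:basic}--\ref{ass:garding} hold for \eqref{eq:P}; the last of these is automatic if $\dim\HH<\infty$.
\begin{enumerate}[label=(\roman*)]
\item For every $x\in S$ we have $\dim K(x)\le\dim_xS$, with equality if and only if $x$ is a Morse--Bott point.
\item Let $U$ be an open set that meets $S$. Then $k\coloneqq\dim(S\cap U)$ is an integer. The set $S\cap U$ is countably $k$-rectifiable and has positive $k$-dimensional Hausdorff measure.
\item For such $U$ and $k$, the set $\Sigma\cap U$ is countably $(k-1)$-rectifiable.
\end{enumerate}
\end{theorem}

\begin{proof}
The inequality in (i) is part of \eqref{eq:dim}. Equality holds at a Morse--Bott point by Definition~\ref{def:MB}(b), and Proposition~\ref{prop:nobranch} is the converse.

By \eqref{eq:dim}, $k$ is the maximum of $\dim K(x)$ over $S\cap U$. Lemma~\ref{lem:rect} shows that $S\cap U$ is countably $k$-rectifiable. A point attaining the maximum is a Morse--Bott point by (i), so $S\cap U$ contains a $k$-dimensional Lipschitz submanifold. This proves (ii).

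If $x\in\Sigma\cap U$, then $\dim K(x)<\dim_xS\le k$ by (i). Lemma~\ref{lem:rect} now gives (iii).
\end{proof}

\section{A converse and examples}\label{sec:sharp}

We now let $\HH=\R^n$ and construct objectives with a prescribed solution set.

\subsection{Prescribing the solution set}

Let $S\subset\R^n$ be nonempty and closed. A \emph{proximal unit normal} at $p\in S$ is a vector $\nu=(y-p)/d(y)$, where $y\notin S$ has $p$ as a nearest point in $S$. We call $S$ \emph{semismooth$^*$} if, for every $x\in S$,
\begin{equation}\label{eq:star}
\langle\nu,p-x\rangle=o(\norm{p-x})\qquad\text{as }p\to x\text{ in }S,
\end{equation}
uniformly over the proximal unit normals $\nu$ at $p$. This is the notion of Gfrerer and Outrata \cite{go1}, written with proximal normals. We say that a point $y\notin S$ \emph{can escape} if there is $y'$ with
\begin{equation}\label{eq:escape}
\norm{y'-y}=d(y)\qquad\text{and}\qquad d(y')\ge\tfrac32d(y).
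\end{equation}

\begin{theorem}[Realisation]\label{thm:real}
For every nonempty closed $S\subset\R^n$ there is a function $f$ with Lipschitz gradient, satisfying $d^2/3\le f\le d^2$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $y$ can escape, then $\norm{\nabla f(y)}^2\ge2f(y)/169$.
\item If $S$ is semismooth$^*$, then $\nabla f$ is Newton differentiable on $\R^n$ with respect to a bounded symmetric $H$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the regularised distance of \cite{lieberman}. Fix $\eta=1/100$ and a smooth probability density $\varphi$ supported in $B_1$, and put
\[
D(y,s)\coloneqq\int d(y+\eta sz)\varphi(z)\,dz\qquad(s\ge0).
\]
This function is $1$-Lipschitz in $y$, $\eta$-Lipschitz in $s$, and smooth for $s>0$. The equation $\rho=D(y,\rho)$ therefore has a unique solution $\rho(y)\ge0$, and $|\rho-d|\le\eta\rho$. By the implicit function theorem, $\rho$ is smooth outside $S$, where
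\begin{equation}\label{eq:gradrho}
\big(1-\partial_sD(y,\rho)\big)\nabla\rho(y)=\nabla_yD(y,\rho)=\int\nabla d(y+\eta\rho z)\varphi(z)\,dz.
\end{equation}
Let $g$ be locally bounded and measurable, and let $\chi$ be smooth and supported in $B_1$. Changing variables and differentiating the kernel gives
\begin{equation}\label{eq:kernel}
\Big\lVert\nabla_{y,s}\int g(y+\eta sz)\chi(z)\,dz\Big\rVert\le\frac{C_\chi}s\,\norm g_{L^\infty(B_{\eta s}(y))}.
\end{equation}
Applied to the components of $\nabla d$, this bounds the second derivatives of $D$ by $C/s$. Hence $\norm{\nabla\rho}\le C$ and $\norm{\nabla^2\rho}\le C/\rho$.

Set $f\coloneqq\rho^2/2$. Then $d^2/3\le f\le d^2$, the Hessian of $f$ is bounded outside $S$, and $\norm{\nabla f}\le Cd$ everywhere. The Hessian bound controls $\nabla f$ along segments that avoid $S$, and the gradient bound controls it along segments that meet $S$. So $\nabla f$ is Lipschitz.

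(i) Let $r=d(y)$, so that $\eta\rho(y)\le r/99$, and take $y'$ from \eqref{eq:escape}. Let $\xi\in B_{r/99}(y)$ be a point of differentiability of $d$. Its nearest point in $S$ is $p=\xi-d(\xi)\nabla d(\xi)$. Therefore
\[
\tfrac94r^2\le\norm{y'-p}^2=d(\xi)^2+2d(\xi)\langle\nabla d(\xi),y'-\xi\rangle+\norm{y'-\xi}^2.
\]
Both $d(\xi)$ and $\norm{y'-\xi}$ are at most $\frac{100}{99}r$. It follows that $\langle\nabla d(\xi),y'-\xi\rangle\ge r/10$, and hence $\langle\nabla d(\xi),y'-y\rangle\ge r/12$. By \eqref{eq:gradrho}, $\norm{\nabla\rho(y)}\ge1/13$. Since $\norm{\nabla f}^2=2f\norm{\nabla\rho}^2$, the claim follows.

(ii) Let $H=\nabla^2f$ outside $S$ and $H=0$ on $S$. Only the case $x\in S$, $y\notin S$ of \eqref{eq:newton} needs proof. Fix $x\in S$, and define almost everywhere
\[
e(\xi)\coloneqq\langle\nabla d(\xi),\xi-x\rangle-d(\xi).
\]
For $\xi\notin S$ with nearest point $p$, we have $e(\xi)=\langle\nabla d(\xi),p-x\rangle$ and $\norm{p-x}\le2\norm{\xi-x}$. The ball $B_{\eta\rho(y)}(y)$ misses $S$ and has radius at most $\norm{y-x}$. So \eqref{eq:star} gives
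\[
\bar e(y)\coloneqq\norm e_{L^\infty(B_{\eta\rho(y)}(y))}=o(\norm{y-x}).
\]
From the definition of $D$,
\[
\mathcal E(y,s)\coloneqq\int e(y+\eta sz)\varphi(z)\,dz=\langle\nabla_yD,y-x\rangle+s\,\partial_sD-D.
\]
Putting $s=\rho(y)$ and using \eqref{eq:gradrho}, we obtain, outside $S$,
\[
\langle\nabla f(y),y-x\rangle-2f(y)=\frac{\rho(y)\,\mathcal E(y,\rho(y))}{1-\partial_sD(y,\rho(y))}.
\]
The gradient of the left-hand side is $\nabla^2f(y)(y-x)-\nabla f(y)$. On the right-hand side we have $|\mathcal E|\le\bar e$, while \eqref{eq:kernel} gives $\norm{\nabla_{y,s}\mathcal E}\le C\bar e/\rho$ and $\norm{\nabla_{y,s}\partial_sD}\le C/\rho$. The gradient of the right-hand side is thus bounded by $C\bar e(y)=o(\norm{y-x})$, as required.
\end{proof}

\begin{cor}\label{cor:iff}
Let $S\subset\R^n$ be nonempty and closed, and suppose that every $y\notin S$ can escape. This holds, in particular, if $S$ is the graph of a $\frac12$-Lipschitz map $h\colon T\to T^\perp$. The following are equivalent.
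\begin{enumerate}[label=(\roman*)]
\item $S$ is semismooth$^*$.
\item $S$ is the set of minimisers of a globally PL function whose gradient is Lipschitz and has a bounded Newton derivative on $\R^n$.
\item $S$ has a semismooth residual.
\end{enumerate}
\end{cor}

\begin{proof}
First consider a graph, and write $y=t+h(t)+v$ with $t\in T$ and $0\neq v\in T^\perp$. Then $\frac2{\sqrt5}\norm v\le d(y)\le\norm v$. The point $y'=y+d(y)v/\norm v$ therefore has $d(y')\ge\frac4{\sqrt5}d(y)$, so $y$ can escape.

Theorem~\ref{thm:real} shows that (i) implies (ii), and Lemma~\ref{lem:EB} shows that (ii) implies (iii). The last implication is a variant of a result in \cite{bm}. Assume (iii), and fix $x\in S$ and $\eps>0$. Let $z\in S$ be close to $x$, and put $v=z-x$. By Lemma~\ref{lem:basic}(i) and (ii), there are $z_t\in S$ with
\[
\norm{z_t-z-tv}\le\kappa\eps|t|\norm v+o(|t|)\qquad\text{as }t\to0.
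\]
A proximal unit normal $\nu$ at $z$ satisfies $\langle\nu,z_t-z\rangle\le O(t^2)$. Letting $t\to0$ from both sides gives $|\langle\nu,v\rangle|\le\kappa\eps\norm v$. This is \eqref{eq:star}.
\end{proof}

\subsection{Examples}

\begin{example}[The conclusions are optimal]
Let $(t_j)_{j\ge1}$ enumerate the rationals, and put
\[
h(t)=\sum_{j\ge1}2^{-j-1}\big(|t-t_j|-|t_j|\big).
\]
This function is convex and $\frac12$-Lipschitz. A proximal normal to $S=\gph h$ at $(t,h(t))$ is a multiple of $(-g,1)$ for some $g\in\partial h(t)$. As $t$ tends to $\bar t$ from one side, both $g$ and $(h(t)-h(\bar t))/(t-\bar t)$ tend to the corresponding one-sided derivative at $\bar t$. So $S$ is semismooth$^*$.

By Corollary~\ref{cor:iff}, $S$ is the solution set of a globally PL function with semismooth gradient. This curve has a dense set of corners. Hence ``Lipschitz'' cannot be replaced by ``$C^1$'' in Theorem~\ref{thm:generic}(i). Now add $k-1$ variables on which the objective does not depend. The solution set becomes $k$-dimensional, and $\Sigma$ has infinite $(k-1)$-dimensional measure in every ball centred on it. Thus Theorem~\ref{thm:singular}(iii) is optimal.
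\end{example}

\begin{example}[Quadratic growth is not enough]\label{ex:QG}
Let $Z\subset[0,1]$ be a Cantor set of positive measure, and let $g\ge0$ be a smooth function with zero set $Z$. Put $S=(\R\times\{0\})\cup\gph g$. As a union of two smooth curves that are closed subsets of the plane, $S$ is semismooth$^*$. By Theorem~\ref{thm:real}, it is the solution set of a function with global quadratic growth and a Lipschitz semismooth gradient.

Every neighbourhood of a point of $Z\times\{0\}$ contains a loop of $S$, lying over a gap of $Z$. So the one-dimensional set $S$ fails to be a topological manifold on a set of positive length. The piecewise smooth map $G(x)=\min\{|x_2|,|x_2-g(x_1)|\}$ also provides a semismooth residual for $S$. Thus Theorem~\ref{thm:singular}(iii) extends neither to quadratic growth nor to general equations with an error bound.
\end{example}

\begin{example}[A Lipschitz gradient is not enough]\label{ex:snow}
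We use the classical von Koch curves with small angle, see \cite{toro}. For every $\delta>0$ there are a closed curve $S\subset\R^2$ and $r_0>0$ with two properties. First, $\dim_xS\in(1,2)$ for all $x\in S$. Second, for all $x\in S$ and $r\le r_0$, there is a line $\Lambda$ through $x$ such that $S\cap B_r(x)$ and $\Lambda\cap B_r(x)$ are within Hausdorff distance $\delta r$.

Take $\delta=1/16$. Let $0<s=d(y)\le r_0/4$, let $x\in S$ be nearest to $y$, and take $\Lambda$ for the radius $4s$. Then $|d-\dist(\cdot,\Lambda)|\le s/4$ on $B_{2s}(x)$. Moving $y$ a distance $s$ directly away from $\Lambda$ gives a point $y'$ with $d(y')\ge\frac32s$. By Theorem~\ref{thm:real}(i), $S$ is the solution set of a problem satisfying Assumptions~\ref{ass:basic} and~\ref{ass:PL}. It is nowhere a Lipschitz submanifold, and its dimension is not an integer. So Assumption~\ref{ass:ss} is needed in both main theorems.
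\end{example}

\section*{Conclusion}

The PL condition and semismoothness, which enter the analysis of \textsf{LeAP-SSN} as sufficient conditions for fast convergence, together impose a rigid geometry on the minimisers. In any Hilbert space, the solution set is generically a submanifold tangent to the asymptotic kernel of the Newton derivative. In finite dimensions, or under a G\aa{}rding-type inequality, the exceptional points have codimension at least one and are identified by the dimension of that kernel. Two questions remain open. We have characterised the possible solution sets only among those with the escape property \eqref{eq:escape}, and we do not know the right notion of codimension for the singular set without Assumption~\ref{ass:garding}.

\begin{thebibliography}{99}

\bibitem{aac} G. Alberti, L. Ambrosio and P. Cannarsa. On the singularities of convex functions. \emph{Manuscripta Math.} 76 (1992).

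\bibitem{leap} A. Alphonse, P. Dvurechensky, I. P. A. Papadopoulos and C. Sirotenko. LeAP-SSN: A semismooth Newton method with global convergence rates. arXiv:2508.16468, 2025.

\bibitem{glad} A. Alphonse, P. Dvurechensky and C. Sirotenko. Skip the Hessian, keep the rates: Globalized semismooth Newton with lazy Hessian updates. arXiv:2602.08069, 2026.

\bibitem{abs} H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.} 137 (2013).

\bibitem{bi} R. Behling and A. Iusem. The effect of calmness on the solution set of systems of nonlinear equations. \emph{Math. Program.} 137 (2013).

\bibitem{bm} M. Benko and P. Mehlitz. Calmness and calculus: Two basic patterns. arXiv:2008.07114, 2020.

\bibitem{bdl} J. Bolte, A. Daniilidis and A. Lewis. Tame functions are semismooth. \emph{Math. Program.} 117 (2009).

\bibitem{bcr} N. Boumal, C. Criscitiello and Q. Rebjock. Smooth, globally Polyak--\L{}ojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.

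\bibitem{bb} H. Brezis and F. E. Browder. A general principle on ordered sets in nonlinear functional analysis. \emph{Adv. Math.} 21 (1976).

\bibitem{cd} V. Charisopoulos and D. Davis. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611, 2022.

\bibitem{cnq} X. Chen, Z. Nashed and L. Qi. Smoothing methods and semismooth methods for nondifferentiable operator equations. \emph{SIAM J. Numer. Anal.} 38 (2000).

\bibitem{cgg} D. Cibotaru and F. Galaz-Garc\'ia. Kurdyka--\L{}ojasiewicz functions and mapping cylinder neighborhoods. \emph{Ann. Inst. Fourier} (2025).

\bibitem{feehan} P. M. N. Feehan. On the Morse--Bott property of analytic functions on Banach spaces with \L{}ojasiewicz exponent one half. \emph{Calc. Var. Partial Differential Equations} 59 (2020).

\bibitem{garrigos} G. Garrigos. Square distance functions are Polyak--\L{}ojasiewicz and vice-versa. arXiv:2301.10332, 2023.

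\bibitem{gfrerer} H. Gfrerer. On strict proto-differentiability of set-valued mappings. arXiv:2411.01346, 2024.

\bibitem{go1} H. Gfrerer and J. V. Outrata. On a semismooth* Newton method for solving generalized equations. \emph{SIAM J. Optim.} 31 (2021).

\bibitem{go2} H. Gfrerer and J. V. Outrata. On the role of semismoothness in nonsmooth numerical analysis: Theory. arXiv:2405.14637, 2024.

\bibitem{hik} M. Hinterm\"uller, K. Ito and K. Kunisch. The primal-dual active set strategy as a semismooth Newton method. \emph{SIAM J. Optim.} 13 (2002).

\bibitem{kns} H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition. \emph{ECML PKDD}, 2016.

\bibitem{lieberman} G. M. Lieberman. Regularized distance and its applications. \emph{Pacific J. Math.} 117 (1985).

\bibitem{rb} Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096, version of September 2024.

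\bibitem{toro} T. Toro. Doubling and flatness: geometry of measures. \emph{Notices Amer. Math. Soc.} 44 (1997).

\bibitem{ulbrich} M. Ulbrich. \emph{Semismooth Newton Methods for Variational Inequalities and Constrained Optimization Problems in Function Spaces}. SIAM, 2011.

\bibitem{white} B. White. Stratification of minimal surfaces, mean curvature flows, and harmonic maps. \emph{J. Reine Angew. Math.} 488 (1997).

\end{thebibliography}
\end{document}
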